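# One rounding is enough: A sharp implicit regularization law for stochastic rounding, from tall to nearly square matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic rounding (SR) is a standard tool of low-precision computing. It is known to push the smallest singular value of a tall matrix away from zero, even when the matrix is rank deficient. This was first proved for extremely thin matrices and recently for constant aspect ratios. In this work, we determine the exact worst-case size of the effect and how close to square it persists. We treat SR as a data augmentation that induces a data-dependent Tikhonov regularizer, and we follow this regularizer while the entries are rounded gradually. If the rounding errors of an arbitrary $n\times d$ matrix are bounded and have variance at least a constant $v$, the rounded matrix has smallest singular value at least $(1-o(1))\sqrt v(\sqrt n-\sqrt d)$ whenever $n-d\gg\log^4 n$. The constant is optimal, and nothing is assumed about the norm of the matrix. The general theorem allows any pattern of variances, including zeros, and applies to floating point. Up to a constant factor, the effect persists down to a logarithmic threshold, which cannot be lowered.

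## 1 Introduction

Stochastic rounding replaces a number by one of its two representable neighbors, chosen at random so that the result is unbiased. It is used in neural network training [14] and in numerical linear algebra [9], mainly because its errors tend to cancel.

Dexter, Boutsikas, Ma, Ipsen and Drineas [11] found a second benefit: SR regularizes. They bounded the smallest singular value of a rounded $n\times d$ matrix from below in terms of the rounding variance in its columns. Their error term vanishes when $d=o((n/\log n)^{1/4})$, although their experiments suggest that much less is needed. Ma, Yu and Drineas [19] recently showed that the effect survives at constant aspect ratio and lifts clusters of small singular values. This leaves a basic question: *exactly how much regularization does one rounding guarantee, and how close to square can the matrix be?*

We answer this question using an idea from the theory of data augmentation. Lin, Kaushik, Dyer and Muthukumar [17] showed that an unbiased random transformation of a data matrix acts, on average, as a data-dependent Tikhonov regularizer. Whitening by that regularizer reduces the analysis to an isotropic penalty. SR is such a transformation, but a matrix is rounded only once, and a nearly square Gram matrix is far from its average. We therefore apply the idea infinitesimally. We round a small fraction of the entries at a time, and use each increment of the regularizer to advance a barrier below the spectrum.

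### 1.1 Main contributions

- In Section 3, we identify the regularizer that a single rounding delivers. It is the augmentation covariance with the $d$ largest variances removed from each column.
- In Section 4.3, we prove a lower bound with the optimal constant, uniformly over the matrix being rounded (Theorems 1 and 2). It extends the lower Bai–Yin bound to arbitrary shifts, unequal variances and nearly square shapes.
- In Section 4.4, we show that a logarithmic amount of trimmed variance already gives a bound of the right order (Theorem 3). The constant, the trimming and the logarithm are all necessary (Proposition 2).
- In Section 5, we specialize to fixed point and floating point. We also bound the other singular values and compare the rounded Gram matrix with that of ridge regression.

### 1.2 Notation

Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, and $\sigma_{\min}=\sigma_d$ for an $n\times d$ matrix with $n\ge d$. We write $\preceq$ for the positive semidefinite order, $\odot$ for the entrywise product and $e_i$ for a standard basis vector. The letters $c,C$ denote positive universal constants. Throughout, $\varepsilon,\delta\in(0,1)$ and $L:=\log(n/\delta)$. We assume $n>d$ unless stated otherwise.

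## 2 Related Work

Two lines of work bear on our results: noise as a regularizer, and the smallest singular value of random matrices.

### 2.1 Noise as regularization

**Data augmentation:** Bishop [6] related training with noise to Tikhonov regularization. Lin et al. [17] treat general augmentations, whose regularizer depends on the data. They show that it is diagonal when features are perturbed independently, and that masking tends to make the spectrum isotropic. We take from them the description of noise by its covariance and the whitening step. Their theorems concern the prediction error of the averaged objective, and they do not consider rounding.

**Stochastic rounding:** The closest results are [11] and [19], described above. The tall regime follows from standard concentration (Proposition 1), and we claim little novelty there. Our contribution is one bound that has the exact worst-case constant and remains valid as $d/n\to1$.

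### 2.2 Smallest singular values of random matrices

**Centered matrices:** For i.i.d. entries of unit variance, $\sigma_{\min}$ is asymptotic to $\sqrt n-\sqrt d$ when $d/n$ has a limit below one [2, 12]. Rudelson and Vershynin [20] obtained this order for all shapes, with an unspecified constant. The extensions to non-identical entries in [18, 10] assume a bound on the Hilbert–Schmidt norm of the matrix. This is too restrictive for rounding, where the matrix is usually far larger than the noise.

**Shifted matrices:** For square matrices with Gaussian noise, the zero shift is the worst one. This was conjectured in [21] and proved in [4], building on [22]. For discrete noise it is false, and bounds must depend on the shift [24, 15]. Tikhomirov [26] allows any shift for i.i.d. noise, with an unspecified constant and $n/d$ bounded away from one. The universality theory of Brailovskaya and van Handel [7] gives sharp constants for very general models. Here its additive error is about $n^{1/3}$, which exceeds $\sqrt n-\sqrt d$ once $n-d\ll n^{5/6}$. Theorem 1 shows that polylogarithmically many extra rows make the zero shift asymptotically worst again, even for random signs. To our knowledge, no earlier result gives this.

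**Techniques:** Our proof borrows moving barriers from [5, 8] and the method of characteristics from [28, 1]. It interpolates entry by entry as in [16], and uses the negative second moment identity as in [25]. Theorem 3 uses a block form of the distance method of [20]. The new ingredients are a truncated resolvent that obeys a closed differential inequality, and derivative bounds for it that do not involve the shift.

## 3 Problem Setup

### 3.1 Stochastic rounding as a data augmentation

**Definition 1 (Rounding gap and variance).** Let each entry of $A\in\mathbb R^{n\times d}$ lie between representable numbers $A^-_{ij}\le A_{ij}\le A^+_{ij}$. The stochastic rounding $\tilde A$ has independent entries $\tilde A_{ij}\in\{A^-_{ij},A^+_{ij}\}$ with mean $A_{ij}$. The gap and variance of an entry are
$$\Delta_{ij}:=A^+_{ij}-A^-_{ij},\qquad v_{ij}:=(A_{ij}-A^-_{ij})(A^+_{ij}-A_{ij})\le\Delta_{ij}^2/4 .$$

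In the terminology of [17], SR is an unbiased augmentation with uncorrelated features. Hence
$$\mathbb E[\tilde A^\top\tilde A]=A^\top A+D,\qquad D:=\operatorname{diag}\Big(\sum_i v_{ij}\Big)_{j\le d}.\tag{1}$$

The table gives three examples. The last is the unbiased random mask of [17].

| Format | Gap | Regularizer |
|---|---|---|
| Fixed point | $\Delta$ | $D\preceq \frac14 n\Delta^2 I$ |
| Floating point, unit roundoff $u$ | at most $2u\lvert A_{ij}\rvert$ | $D\preceq u^2\operatorname{diag}(A^\top A)$ |
| Two points $\{0,A_{ij}/(1-\beta)\}$ | $\lvert A_{ij}\rvert/(1-\beta)$ | $D=\frac{\beta}{1-\beta}\operatorname{diag}(A^\top A)$ |

### 3.2 The regularizer delivered by a single rounding

For tall matrices, one rounding already reproduces the average (1).

**Proposition 1 (Tall matrices).** Let $D\succ0$, $\kappa_D:=\max_{ij}\Delta_{ij}^2/D_{jj}$ and $d\le c\varepsilon^2/\kappa_D$. With probability at least $1-e^{-c\varepsilon^2/\kappa_D}$,
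$$(1-\varepsilon)(A^\top A+D)\preceq\tilde A^\top\tilde A\preceq(1+\varepsilon)(A^\top A+D).$$

For other shapes, $D$ overstates the effect. Noise in a column is useful only outside the span of the other columns, and that span may contain the noisiest coordinates. We therefore discard those coordinates.

**Definition 2 (Trimmed regularizer).** A *budget* is any array with $0\le s_{ij}\le v_{ij}$. Its trimmed sum $\tau_j$ is the sum of the $n-d$ smallest numbers among $s_{1j},\dots,s_{nj}$. The trimmed regularizer is $T:=\operatorname{diag}(\tau_1,\dots,\tau_d)$.

The default budget is $s_{ij}=v_{ij}$. A smaller budget can cap unusually large variances or ignore entries with large gaps.

## 4 Main Results

We first state a general theorem for independent noise and then transfer it to SR. Proofs are in the appendices.

### 4.1 Preliminaries

**Definition 3 (Effective aspect ratio and granularity).** For a budget with $T\succ0$, let
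$$\gamma:=d\max_{ij}\frac{s_{ij}}{\tau_j},\qquad \kappa:=\max_{ij:\,s_{ij}>0}\frac{\Delta_{ij}^2}{\tau_j},\qquad \psi(\gamma):=\sqrt{1+\gamma}-\sqrt\gamma .$$

Both $\gamma$ and $\kappa$ describe the noise after whitening by $T$, so they do not change when columns are rescaled. If all $s_{ij}$ equal $v$, then $\gamma=d/(n-d)$ and $\psi(\gamma)\sqrt{\tau_j}=\sqrt v(\sqrt n-\sqrt d)$.

### 4.2 A gradual rounding strategy

This subsection outlines the proof, which is given in full in Appendix B. After whitening, every trimmed sum equals one and every variance is at most $s=\gamma/d$. Let $X_t$ be the matrix in which each entry has received its noise independently with probability $t$. We monitor
$$g=\sum_{p=1}^q z^{p-1}\operatorname{Tr}(X_t^\top X_t)^{-p},$$
a truncated series for the trace of $(X_t^\top X_t-zI)^{-1}$. For $q$ of logarithmic size, a bound on $g$ keeps all eigenvalues above roughly $z$.

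Up to small relative errors, the drift of $g$ in $t$ is at most
$$-\partial_zg+s\,(g^2+2zg\,\partial_zg).$$
The first term is the Tikhonov effect: it is the drift that adding $dt\cdot I$ to the Gram matrix would cause. The second term is the cost of seeing one realization of the noise. We move $z$ at the speed that cancels the coefficient of $\partial_zg$. The farthest it can travel by time one is $\psi(\gamma)^2$. The matrix being rounded never appears in this inequality.

### 4.3 The sharp bound

**Theorem 1 (Lower edge under an arbitrary shift).** Let $B\in\mathbb R^{n\times d}$ be deterministic. Let $E$ have independent mean-zero entries with $|E_{ij}|\le R$ and variances $s_{ij}\le s$. Suppose that in every column the $n-d$ smallest variances sum to at least $\tau>0$, and that
$$\tau\ge C\varepsilon^{-7}R^2L^4 .$$
Then, with probability at least $1-\delta$,
$$\sigma_{\min}(B+E)\ge(1-\varepsilon)\big(\sqrt{\tau+sd}-\sqrt{sd}\big).$$

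**Theorem 2 (Sharp regularization by SR).** For any $A$ and any budget with $\kappa\le c\varepsilon^7/L^4$, with probability at least $1-\delta$,
$$\tilde A^\top\tilde A\succeq(1-\varepsilon)^2\,\psi(\gamma)^2\,T .$$

A single rounding thus delivers the fraction $\psi(\gamma)^2$ of the trimmed regularizer. This fraction tends to one as $\gamma\to0$, and behaves like $1/(4\gamma)$ as $\gamma\to\infty$.

### 4.4 The threshold for regularization

If a constant factor may be lost, much less noise suffices.

**Theorem 3 (Regularization at the logarithmic threshold).** For any $A$ and any budget with $\kappa\le c/\log(2d)$, with probability at least $1-e^{-c/\kappa}$,
$$\tilde A^\top\tilde A\succeq\frac{c}{1+d\kappa}\,T .$$

When the nonzero $s_{ij}$ are comparable to $\Delta_{ij}^2$, the quantities $d\kappa$ and $\gamma$ are comparable. Theorems 2 and 3 then give the same order.

**Can these bounds be improved?** The next result shows that each of their main features is needed. It uses the default budget.

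**Proposition 2 (Tightness).**

1. *The constant.* Round $A=0$ to the odd integers, so that all $v_{ij}=1$. If $(n-d)/\log n\to\infty$, then $\sigma_{\min}(\tilde A)\le(1+o(1))(\sqrt n-\sqrt d)$ in probability.
2. *The trimming.* Consider rounding to the integers. For every $A$ there is an $A'$ with the same fractional parts such that $\mathbb E\,\sigma_{\min}(\tilde A')^2\le2\min_j\tau_j+1$.
3. *The extra rows.* For all $n\ge d$ and $\varepsilon>0$, there is an $A'$ with half-integer entries whose rounding to the integers has $\sigma_{\min}\le\varepsilon$ with probability at least $2^{-(n-d+1)}$.
4. *The logarithm.* There are matrices with $1/\kappa=(\frac14-o(1))\log d$ whose rounding is rank deficient with probability tending to one.

Part 1 and Theorem 1 show that a random sign matrix has $\sigma_{\min}/(\sqrt n-\sqrt d)\to1$ in probability whenever $(n-d)/\log^4n\to\infty$. They also show that no deterministic shift lowers this limit.

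## 5 Case Studies: Applying the Bounds to Common Number Formats

### 5.1 Fixed point

Let all gaps be at most $\Delta$. We first express the bound through the total column variance, the quantity used in [11].

**Corollary 1 (Fixed point).** Let $V:=\min_jD_{jj}$, and let $\tau:=\min_j\tau_j$ for the default budget. If $\tau\ge C\varepsilon^{-7}\Delta^2L^4$, then with probability at least $1-\delta$,
$$\sigma_{\min}(\tilde A)\ge(1-\varepsilon)\Big(\sqrt{\tau+\tfrac14\Delta^2d}-\tfrac12\Delta\sqrt d\Big)\ge(1-\varepsilon)\Big(\sqrt V-\tfrac12\Delta\sqrt d\Big).$$

The middle expression is always positive, even when the last one is not.

### 5.2 The rest of the spectrum

It is enough for each column to contain some noisy entries. Their positions, and the values of all other entries, are arbitrary.

**Corollary 2 (All singular values).** Let $A$ have any shape, and let each column contain at least $N$ entries with $v_{ij}\ge v>0$. With probability at least $1-\delta$,
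$$\sigma_m(\tilde A)\ge(1-\varepsilon)\sqrt v\,(\sqrt N-\sqrt m)$$
simultaneously for all $m\le d$ with $N-m\ge C\varepsilon^{-7}(\Delta^2/v)L^4$.

For a square matrix with $N=n$ and $v$ comparable to $\Delta^2$, this covers all but polylogarithmically many singular values.

**Corollary 3 (Comparison with ridge regression).** Suppose that $m=d$ is allowed in Corollary 2 with $\varepsilon=1/2$. With probability at least $1-\delta-2e^{-n}$,
$$\tilde A^\top\tilde A\succeq c\,\frac{v}{\Delta^2}\,\frac{(\sqrt N-\sqrt d)^2}{n}\,(A^\top A+D).$$

### 5.3 Floating point

In floating point the noise scales with the data, so the whitening step matters. Assume that $\Delta_{ij}\le2u|A_{ij}|$.

**Corollary 4 (Floating point).** Let $\nu,b_1,\dots,b_d>0$. Suppose that each column $j$ has at least $N$ entries with $|A_{ij}|\le b_j$ and $v_{ij}\ge\nu u^2b_j^2$. If $N-d\ge C\varepsilon^{-7}L^4/\nu$, then with probability at least $1-\delta$,
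$$\sigma_{\min}\big(\tilde A\operatorname{diag}(b)^{-1}\big)\ge(1-\varepsilon)\,u\sqrt\nu\,(\sqrt N-\sqrt d).$$

Each column is regularized at its own scale, as with the random mask of [17].

## 6 Conclusions and Future Work

We determined the worst-case regularization provided by one stochastic rounding. It is an explicit fraction of a trimmed augmentation covariance, and it does not depend on the size or rank of the matrix. For nondegenerate variances, logarithmically many extra rows give the right order. With no extra rows, no high-probability guarantee is possible.

Three refinements remain open. When $1/\kappa$ lies between $\log d$ and $\log^4n$, we do not obtain the sharp constant. Our constant is optimal over all variance patterns, but a particular pattern may admit a better one. Finally, we do not know the best constant in Corollary 3.

# Appendix

## A General Auxiliary Lemmas

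**Lemma 1 (Trimmed sums).** Let $\Pi$ be an orthogonal projection on $\mathbb R^n$ of rank at least $n-d$, and let $s_1,\dots,s_n\ge0$. Then $\sum_i\Pi_{ii}s_i$ is at least the sum of the $n-d$ smallest $s_i$.

*Proof.* The weights $\Pi_{ii}$ lie in $[0,1]$ and sum to at least $n-d$. ∎

We use Talagrand's inequality [23] in the following form. If $f$ is a convex $\ell$-Lipschitz function of independent variables with values in $[-R,R]$, then
$$\mathbb P(|f-\operatorname{Med}f|\ge x)\le4e^{-x^2/(16\ell^2R^2)}.$$
For $f\ge0$, integrating this bound gives $|(\mathbb Ef^2)^{1/2}-\operatorname{Med}f|\le8\ell R$.

**Lemma 2 (Thin blocks).** Let $B\in\mathbb R^{n\times m}$ and $K\in\mathbb R^{n\times n}$ be deterministic, with $\|K\|\le1$. Let $E$ have independent mean-zero entries bounded by $R$, with variances $s_{ij}$. Put $Y=K(B+E)$ and
$$H:=\mathbb E[Y^\top Y]=B^\top K^\top KB+\operatorname{diag}\Big(\sum_i(K^\top K)_{ii}s_{ij}\Big)_{j\le m}.$$
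Suppose $H\succeq\tau I$, $\eta\in(0,1)$ and $m\le c_1\eta^2\tau/R^2$, where $c_1=1/12000$. Then $(1-\eta)H\preceq Y^\top Y\preceq(1+\eta)H$ with probability at least $1-\exp(-c_1\eta^2\tau/R^2)$.

*Proof.* Let $U=\eta^2\tau/R^2\ge1/c_1$, so that $8R/\sqrt\tau\le\eta/12$. Fix $x$ with $x^\top Hx=1$. The function $f=\|Yx\|$ is convex and $\tau^{-1/2}$-Lipschitz in $E$, and $\mathbb Ef^2=1$. Except with probability $4e^{-U/2304}$, we therefore have $|f-1|\le\eta/6$, and hence $|f^2-1|\le\eta/2$.

Apply this to $x=H^{-1/2}x'$, where $x'$ runs over a $1/4$-net of the unit sphere with at most $9^m$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. Thus $\|H^{-1/2}Y^\top YH^{-1/2}-I\|\le\eta$, except with probability $4\cdot9^me^{-U/2304}\le e^{-c_1U}$. ∎

**Lemma 3 (Budgeting and whitening).** Fix a budget with $T\succ0$. Then $\tilde AT^{-1/2}$ has the law of a sum $B+E$ with the following property. Conditionally on $B$, the entries of $E$ are independent, have mean zero, are bounded by $\sqrt\kappa$, and have variances $s_{ij}/\tau_j$. These variances are at most $\gamma/d$, and their trimmed sums equal one.

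*Proof.* Since $0\le s_{ij}\le v_{ij}$, the roots of $(x-A^-_{ij})(A^+_{ij}-x)=s_{ij}$ lie in $[A^-_{ij},A^+_{ij}]$ and enclose $A_{ij}$. Independently for each entry, round $A_{ij}$ without bias to one of these roots, and call the result $A^\circ_{ij}$. Then round $A^\circ_{ij}$ without bias to $\{A^-_{ij},A^+_{ij}\}$.

The outcome has mean $A_{ij}$, so it has the law of $\tilde A_{ij}$. Given $A^\circ$, the second error has mean zero and variance $s_{ij}$. It is bounded by $\Delta_{ij}$ and vanishes if $s_{ij}=0$. Take $B=A^\circ T^{-1/2}$. ∎

## B Proof of Theorem 1

### B.1 Barrier lemmas

Fix an integer $q\ge1$ and a number $z\ge0$. For $X\in\mathbb R^{n\times d}$ of full column rank, write
$$W=X^\top X,\qquad m_p=\operatorname{Tr}W^{-p},\qquad Q_p=\sum_{a=1}^pm_am_{p+1-a}.$$
With the convention $0^0=1$, define
$$g=\sum_{p=1}^qz^{p-1}m_p,\qquad h=\sum_{p=1}^qpz^{p-1}m_{p+1},\qquad Q=\sum_{p=1}^qpz^{p-1}Q_p .$$
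Then
$$0\le\partial_zg\le h\le qg^2,\qquad Q\le g^2+2zgh.\tag{2}$$
The bound on $h$ uses $m_{p+1}\le m_1m_p$ and $m_1\le g$. For the bound on $Q$, note that the coefficient of $z^{a-1}m_a\cdot z^{b-1}m_b$ in $Q$ is at most $1+(a-1)+(b-1)$.

Let $\Pi$ project onto the orthogonal complement of all columns of $X$, and let $\Pi^{(j)}$ project onto that of all columns but the $j$th. Put $\operatorname{dist}_j=\|\Pi^{(j)}Xe_j\|$. The Schur complement formula gives $(W^{-1})_{jj}=\operatorname{dist}_j^{-2}$.

Fix an entry $(i,j)$ and let $x=X^\top e_i$. A prime denotes differentiation in $X_{ij}$. For $a\ge0$, set
$$w_a=e_j^\top W^{-a-1}e_j,\qquad o_a=x^\top W^{-a-1}e_j .$$
For $a\ge1$, set $r_a=\rho_a=x^\top W^{-a-1}x$. For $a=0$, set
$$r_0=x^\top W^{-1}x-1=-\Pi_{ii},\qquad\rho_0=\Pi^{(j)}_{ii}.$$
Finally, let
$$\Lambda_p=\sum_{a+b=p}\rho_aw_b,\qquad\Lambda=\sum_{p=1}^qpz^{p-1}\Lambda_p,\qquad\beta=q\sqrt{w_0}=q/\operatorname{dist}_j .$$

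**Lemma 4 (Effect of one entry).** We have
$$m_p'=-2p\,o_p,\qquad \tfrac12m_p''=p\sum_{a+b=p}(r_aw_b+o_ao_b),\tag{3}$$
and
$$|g'|\le2\beta g,\qquad|g''|\le4\Lambda,\qquad|g'''|\le24\beta\Lambda,\qquad|\Lambda'|\le6\beta\Lambda.\tag{4}$$

*Proof.* For small $\mu$, let $G=(W-\mu I)^{-1}$. The generating functions in $\mu$ of the sequences $w_a,o_a,r_a$ are
$$\mathsf w=e_j^\top Ge_j,\qquad\mathsf o=x^\top Ge_j,\qquad\mathsf r=x^\top Gx-1 .$$
Since $x'=e_j$ and $W'=xe_j^\top+e_jx^\top$,
$$\mathsf w'=-2\mathsf o\mathsf w,\qquad\mathsf r'=-2\mathsf o\mathsf r,\qquad\mathsf o'=-\mathsf r\mathsf w-\mathsf o^2.\tag{5}$$
Also $m_p'=-p\operatorname{Tr}(W^{-p-1}W')=-2p\,o_p$. This proves (3). It also shows that $m_p'''$ is $-2p$ times the coefficient of $\mu^p$ in $6\mathsf o\mathsf r\mathsf w+2\mathsf o^3$.

We next show that, for all $a,b\ge0$,
$$|r_a|\le\rho_a,\qquad o_a^2\le\rho_aw_a,\qquad\rho_a\rho_b\le\rho_{a+b},\qquad w_aw_b\le w_0w_{a+b}.\tag{6}$$
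The first inequality follows from $\Pi\preceq\Pi^{(j)}$. The second is Cauchy–Schwarz when $a\ge1$. When $a=0$, it holds because $o_0$ is the $i$th coordinate of $XW^{-1}e_j$, which has squared norm $w_0$ and lies in the range of $\Pi^{(j)}$.

For the last two, Chebyshev's association inequality gives
$$\int\lambda^{-a}\,d\pi\int\lambda^{-b}\,d\pi\le\pi\big((0,\infty)\big)\int\lambda^{-a-b}\,d\pi$$
for every finite measure $\pi$ on $(0,\infty)$. The $w_a$ are such moments for a measure of mass $w_0$. The $\rho_a$ with $a\ge1$ are such moments for a measure of mass $x^\top W^{-1}x\le1$. The remaining cases follow from $\rho_0\le1$.

By (6) and the arithmetic–geometric mean inequality,
$$|o_ao_b|\le\tfrac12(\rho_aw_b+\rho_bw_a),\qquad|o_l|\rho_aw_b\le\tfrac12\sqrt{w_0}\,(\rho_{a+l}w_b+\rho_aw_{b+l}).$$
Summing the first gives $\sum_{a+b=p}|o_ao_b|\le\Lambda_p$ for all $p\ge0$. Summing the second gives, for $1\le p\le q$,
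$$S_p:=\sum_{l=0}^p|o_l|\Lambda_{p-l}\le\tfrac{p+2}2\sqrt{w_0}\,\Lambda_p\le\tfrac32\beta\Lambda_p .$$
Hence $|m_p''|\le4p\Lambda_p$ and $|m_p'''|\le16pS_p$. Since $\rho_0$ does not depend on column $j$, (5) also gives $|\Lambda_p'|\le4S_p$. Finally,
$$|o_p|\le(x^\top W^{-1}x)^{1/2}\,\|W^{-p}\|\,\sqrt{w_0}\le\sqrt{w_0}\,m_p .$$
Summing these bounds over $p$ with the weights in $g$ and $\Lambda$ proves (4). ∎

We now add the subscript $ij$ to show the dependence on the entry.

**Lemma 5 (Total drift).** Suppose that $0\le s_{ij}\le\min(s,R^2)$, that every trimmed sum is at least one, and that $qR\le\eta\le1/8$. Then
$$\sum_{ij}s_{ij}\Big(\tfrac12g''_{ij}+\eta\Lambda_{ij}+q\frac{(g'_{ij})^2}{g}\Big)\le-(1-4\eta)h+(1+2\eta)s\,(g^2+2zgh).$$

*Proof.* We use the identities $\sum_jw_b=m_{b+1}$, $\sum_{ij}o_a^2=m_{2a+1}$, and $\sum_ir_a=m_a$ for $a\ge1$. By (3), the left side splits into four parts.

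*Terms containing $r_0$ or $\rho_0$.* The difference $\Pi^{(j)}-\Pi$ is a projection of rank one. Lemma 1 gives, for each $j$,
$$\sum_is_{ij}\big(-\Pi_{ii}+\eta\Pi^{(j)}_{ii}\big)\le-(1-\eta)+\eta R^2\le-(1-2\eta).$$
These terms therefore contribute at most $-(1-2\eta)h$.

*Terms containing $r_a=\rho_a$ with $a\ge1$.* They are nonnegative and $s_{ij}\le s$, so they contribute at most $(1+\eta)sQ$.

*Terms $o_ao_b$ with $a+b=p$.* We claim that $m_{2a+1}m_{2b+1}\le Q_pm_{p+1}$. If $a<b$, then $m_{2b+1}\le m_{b-a}m_{p+1}$, and $m_{2a+1}m_{b-a}$ is one of the terms of $Q_p$. The case $a>b$ is symmetric. If $a=b$, use $m_{p+1}\le m_1m_p\le Q_p$. Since $s_{ij}\le R\sqrt s$, Cauchy–Schwarz gives
$$\sum_{ij}s_{ij}\sum_{a+b=p}|o_ao_b|\le(p+1)R\sqrt{sQ_pm_{p+1}}\le qR\,(sQ_p+m_{p+1}).$$
These terms contribute at most $\eta(sQ+h)$.

*Squared gradient.* Summing over the eigenvalues $\lambda$ of $W$,
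$$\sum_{ij}(g'_{ij})^2=4\sum_\lambda\Big(\sum_{p=1}^qpz^{p-1}\lambda^{-p}\Big)\Big(\sum_{p=1}^qpz^{p-1}\lambda^{-p-1}\Big)\le4qgh .$$
This part contributes at most $4q^2R^2h\le\eta h$.

Add the four parts and apply (2). ∎

### B.2 The moving barrier

**Parameters.** Rescale so that $\tau=1$, and put $\gamma=sd$. We must show that $\sigma_{\min}(B+E)\ge(1-\varepsilon)\psi(\gamma)$. Set
$$\eta=\varepsilon/8,\qquad\alpha=1-4\eta,\qquad q=\lceil20L/\eta\rceil+1,\qquad\zeta=(1+\eta)^{1-q}.$$
Then $e^{-q}\le\zeta\le(\delta/n)^{10}$. The hypothesis of the theorem gives
$$R\le c_*\eta^{3/2}/q^2,\tag{7}$$
where the constant $c_*\le1/300$ can be made as small as we wish by enlarging $C$. In particular, $qR\le\eta$. Since $1=\tau\le nR^2$, we also have $n\ge8q^2/\eta$.

**The path.** Let
$$\bar\gamma=\frac{\max(\gamma,\eta^2)}{\alpha^2},\qquad t_0=\sqrt{\frac{\bar\gamma}{1+\bar\gamma}},\qquad\bar s=\frac{\alpha\bar\gamma}d .$$
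Then $\eta/2\le t_0<1$ and $\bar s\ge s/\alpha\ge(1+\eta)(1+2\eta)s$. For $t\in[t_0,1]$, define
$$\theta=1-\bar\gamma\,\frac{t-t_0}{t_0},\qquad y=\frac{\alpha t_0\theta}d,\qquad z=\alpha(t-t_0)\theta .$$
Direct computation gives $\theta(1)=1/(1+t_0)\ge1/2$ and
$$\dot y=-\bar s,\qquad\dot z=\alpha(2\theta-1)=\alpha-\frac{2\bar sz}y,\qquad z(1)=\alpha\,\frac{1-t_0}{1+t_0}=\alpha\,\psi(\bar\gamma)^2.\tag{8}$$
Along the path, $0\le z\le1$, $0\le\dot z\le1$ and $y\ge\eta/(8d)$. Hence $q^2/y\le n^2$.

**The potential.** Let $\chi(x)=1/(1+e^{-x})$. Its second and third derivatives are bounded in absolute value by its first derivative $\chi(1-\chi)$. For $X$ of full column rank, evaluate $g$ at $z(t)$ and put
$$\ell=\log(gy),\qquad\varphi(X,t)=\chi(q\ell),\qquad\omega=q\varphi(1-\varphi).$$
For rank-deficient $X$, put $\varphi=1$.

We have $\omega\le q\min\{(gy)^q,(gy)^{-q}\}$. By (2) and (8),
$$\partial_t\varphi\le\omega\Big(\dot z\,\frac hg-\frac{\bar s}y\Big)\le q\omega g\le n^2\min\{1,(gy)^{1-q}\}.\tag{9}$$
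Also $\partial_t\varphi\ge-q\bar s/y$, so $\partial_t\varphi$ is uniformly bounded.

**The interpolation.** Let $X_t=B+Z_t\odot E$, where $Z_t$ has i.i.d. Bernoulli($t$) entries independent of $E$. Let $F(t)=\mathbb E\varphi(X_t,t)$. Write $X^{ij}(\xi)$ for $X$ with its $(i,j)$ entry replaced by $B_{ij}+\xi$. For deterministic $X$, define
$$\mathcal D_{ij}(X)=\mathbb E\,\varphi(X^{ij}(E_{ij}),t)-\varphi(X^{ij}(0),t).$$
Differentiating the product measure of $Z_t$ gives
$$\dot F(t)=\mathbb E\,\mathcal A(X_t),\qquad\mathcal A:=\partial_t\varphi+\sum_{ij}\mathcal D_{ij}.\tag{10}$$

Call $X$ *good* at time $t$ if $\operatorname{dist}_j^2\ge(1-\eta)t$ for every $j$. A good matrix has full column rank. Condition on all columns of $X_t$ but the $j$th, and apply Lemma 2 with $m=1$ and $K=\Pi^{(j)}$. The variances in column $j$ are $ts_{ij}$, so $H\ge t$ by Lemma 1. By (7), for small enough $c_*$,
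$$\mathbb P(X_t\text{ is not good})\le d\,e^{-c_1\eta^3/(2R^2)}\le n\zeta.\tag{11}$$

**Lemma 6 (The potential barely increases).** If $X$ is good at time $t\in[t_0,1]$ and $\max_{ij}|X_{ij}-B_{ij}|\le R$, then $\mathcal A(X)\le4n^2\zeta$.

*Proof.* Fix $(i,j)$. The segment $\{X^{ij}(\xi):|\xi|\le R\}$ contains $X$ and has length $2R$. Along it, the other columns are fixed and
$$\operatorname{dist}_j\ge\sqrt{(1-\eta)\eta/2}-2R\ge\sqrt\eta/2 .$$
So every matrix on the segment has full column rank. By (7), it also satisfies $q\beta R\le2c_*\eta$.

Let $\Theta=\Lambda/g+q(\ell')^2$. We have $\ell''=g''/g-(\ell')^2$ and $\ell'''=g'''/g-\ell'g''/g-2\ell'\ell''$. Thus (4) gives
$$|\ell'|\le2\beta,\qquad|\ell''|\le4\Theta,\qquad|\ell'''|\le48\beta\Theta,\qquad|\Theta'|\le24q\beta\Theta .$$
By the chain rule, $|\omega'|\le2q\beta\omega$ and
$$\varphi''\le\omega\Big(\frac{g''}g+q(\ell')^2\Big),\qquad|\varphi'''|\le\omega\big(q^2|\ell'|^3+3q|\ell'\ell''|+|\ell'''|\big)\le74q\beta\,\omega\Theta .$$
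Moreover, $|(\omega\Theta)'|\le26q\beta\,\omega\Theta$. By Grönwall's inequality, $\omega\Theta$ is at most twice its value at $X$ on the whole segment. Hence $\varphi''\le\varphi''(X)+2\eta(\omega\Theta)(X)$ on the segment.

Now apply Taylor's theorem at $\xi=0$. The first-order term has mean zero, so
$$\mathcal D_{ij}(X)\le s_{ij}\,\frac\omega g\Big(\tfrac12g''_{ij}+\eta\Lambda_{ij}+q\frac{(g'_{ij})^2}g\Big).$$
Every quantity on the right is evaluated at the same matrix $X$, so we may sum over $(i,j)$ using Lemma 5.

*Case $gy\le1+\eta$.* Here $(1+2\eta)sg\le\bar s/y$. Lemma 5, (9) and (8) give
$$\mathcal A(X)\le\omega\Big[\frac hg\Big(\dot z-\alpha+\frac{2\bar sz}y\Big)-\frac{\bar s}y+\frac{\bar s}y\Big]=0 .$$

*Case $gy>1+\eta$.* The quantity $q\ell$ varies by at most $8c_*\eta\le1$ along each segment. Therefore
$$\mathcal D_{ij}(X)\le1-\varphi(X^{ij}(0),t)\le e\,(gy)^{-q}\le3\zeta .$$
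Together with (9), this gives $\mathcal A(X)\le4n^2\zeta$. ∎

### B.3 Completing the proof

For every $X$, we have $\mathcal A(X)\le2n^2$, by (9) and $0\le\varphi\le1$. Combining this with (10), (11) and Lemma 6 gives $\dot F\le6n^3\zeta$ on $[t_0,1]$.

At time $t_0$ we have $z=0$, so $g=m_1=\sum_j\operatorname{dist}_j^{-2}$. For a good matrix this gives
$$gy\le\frac{\alpha}{1-\eta}\le\frac1{1+\eta},$$
and hence $\varphi\le\zeta$. By (11), $F(t_0)\le(n+1)\zeta$. It follows that $F(1)\le8n^3\zeta\le\delta/2$.

By Markov's inequality, $\varphi(X_1,1)<1/2$ with probability at least $1-\delta$. On this event, $X_1=B+E$ has full column rank and $gy<1$. Keeping only the last term of $g$,
$$\Big(\frac{z(1)}{\sigma_{\min}(X_1)^2}\Big)^q\le z(1)\,g\le\frac1{y(1)}\le n^2 .$$
Thus $\sigma_{\min}(X_1)\ge n^{-1/q}\sqrt\alpha\,\psi(\bar\gamma)$, and $n^{-1/q}\ge1-\eta$.

Finally, $\psi(x)=1/(\sqrt{1+x}+\sqrt x)$ satisfies $\psi(x/\alpha^2)\ge\alpha\psi(x)$, $\psi\le1$ and $\psi(\eta^2)\ge1-\eta$. So $\psi(\bar\gamma)\ge\alpha(1-\eta)\psi(\gamma)$, and
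$$\sigma_{\min}(B+E)\ge(1-\eta)^2\alpha^{3/2}\psi(\gamma)\ge(1-8\eta)\psi(\gamma)=(1-\varepsilon)\psi(\gamma).\qquad∎$$

## C Proofs of the Rounding Results

### C.1 Proofs of Proposition 1 and Theorem 2

For Proposition 1, apply Lemma 2 to $\tilde AD^{-1/2}$ with $K=I$, $\tau=1$, $R^2=\kappa_D$ and $\eta=\varepsilon$.

For Theorem 2, use Lemma 3 and condition on $B$. Theorem 1 applies with $\tau=1$, $s=\gamma/d$ and $R^2=\kappa$. It gives $\sigma_{\min}(\tilde AT^{-1/2})\ge(1-\varepsilon)\psi(\gamma)$. ∎

### C.2 Proof of Theorem 3

Use Lemma 3, condition on $B$, and let $X=B+E$. Put $m=\lfloor c_1/(4\kappa)\rfloor\ge1$. Split the columns into $b\le1+8d\kappa/c_1$ blocks of size at most $m$.

For a block $J$, let $\Pi_J$ project onto the orthogonal complement of the columns outside $J$. This projection is independent of the submatrix $X_J$ and has rank at least $n-d$. Apply Lemmas 1 and 2 with $K=\Pi_J$, $\tau=1$ and $\eta=1/2$. Except with probability $de^{-c_1/(4\kappa)}\le e^{-c/\kappa}$, all blocks $J$ and all vectors $x$ satisfy
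$$\|Xx\|^2\ge\|\Pi_JX_Jx_J\|^2\ge\tfrac12\|x_J\|^2 .$$
Summing over the blocks gives $X^\top X\succeq I/(2b)$. ∎

### C.3 Proof of Proposition 2

*Part 1.* Here $X=\tilde A$ is a random sign matrix. Let $k=n-d$ and $W=X^\top X$. By passing to subsequences, we may assume $d/n\to\vartheta\in[0,1]$. All limits below are in probability. By Lemma 2, $\operatorname{dist}_j^2\ge(1-o(1))k$ for all $j$. Thus $W$ is invertible and $\operatorname{Tr}W^{-1}\le(1+o(1))d/k$.

Fix $u>0$, and put $\mu=uk^2/n$ and $G=\operatorname{Tr}(W+\mu I)^{-1}$. Let $x_j$ be column $j$, let $X_{-j}$ contain the other columns, and set
$$K_j=\mu(X_{-j}X_{-j}^\top+\mu I)^{-1}.$$
The Schur complement and Sherman–Morrison formulas give
$$\big((W+\mu I)^{-1}\big)_{jj}=\frac1{\mu+x_j^\top K_jx_j},\qquad0\le\operatorname{Tr}K_j-(k+\mu G)\le1 .$$
Apply Lemma 2 with $K=K_j^{1/2}$ and $\tau=k$. It gives $x_j^\top K_jx_j=(1+o(1))\operatorname{Tr}K_j$, uniformly in $j$. Therefore $G(\mu+k+\mu G)=(1+o(1))d$. So $kG/d$ converges to the positive root $f$ of
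$$f\big(1+u(1-\vartheta)+u\vartheta f\big)=1 .$$
This root equals $\int(1+ux)^{-1}\,d\mathrm{MP}_\vartheta(x)$, where $\mathrm{MP}_\vartheta$ is the Marchenko–Pastur law [3] and $\mathrm{MP}_0$ is the point mass at one. The support of this law has right endpoint $(1+\sqrt\vartheta)^2$.

Let $\pi_n$ put mass $k/(d\lambda)$ at the point $k^2/(n\lambda)$, for each eigenvalue $\lambda$ of $W$. Its total mass is at most $1+o(1)$, and $\int(1+ux)^{-1}d\pi_n=kG/d$. For measures of bounded mass on $[0,\infty)$, convergence of Stieltjes transforms on the negative axis implies vague convergence (see [3, 13]). Hence $\pi_n\to\mathrm{MP}_\vartheta$, and
$$\frac{k^2}{n\,\sigma_{\min}(X)^2}\ge(1+\sqrt\vartheta)^2-o(1).$$
The claim follows from $k=(\sqrt n-\sqrt d)(\sqrt n+\sqrt d)$.

*Part 2.* Subtract integers from $A$ to obtain $A^0$ with entries in $[-\frac12,\frac12]$. Then $\mathbb E(\tilde A^0_{ij})^2=|A^0_{ij}|\le2v_{ij}$. Relabel so that column $d$ has the smallest trimmed sum and its $d-1$ largest variances lie in the first $d-1$ rows. For a large integer $M$, let
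$$A'=A^0+M\sum_{l<d}e_le_l^\top,\qquad x=e_d-\frac1M\sum_{l<d}\tilde A^0_{ld}\,e_l .$$
Couple the roundings so that $\tilde A'-A'=\tilde A^0-A^0$. Then $\|x\|\ge1$ and
$$\tilde A'x=(0,\dots,0,\tilde A^0_{dd},\dots,\tilde A^0_{nd})^\top+O(1/M),$$
where the error bound depends only on $n$ and $d$. Thus $\mathbb E\,\sigma_{\min}(\tilde A')^2\le2(\tau_d+\frac14)+O(1/M)$.

*Part 3.* Use the same construction with all $A^0_{ij}=\frac12$. The $n-d+1$ displayed entries all vanish with probability $2^{-(n-d+1)}$.

*Part 4.* Let $n=2d$, let all entries equal $(\log d)/(2n)$, and round to the integers. Then $1/\kappa=\tau_j=(\frac14-o(1))\log d$. The columns are independent, and each rounds to zero with probability $d^{-1/2+o(1)}$. So some column vanishes with probability tending to one. ∎

### C.4 Proofs of Corollaries

*Corollary 1.* Apply Theorem 1 with $B=A$, $R=\Delta$ and $s=\Delta^2/4$. The second inequality holds because $V\le\tau+d\Delta^2/4$. ∎

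*Corollary 2.* Keep the first $m$ columns. In each one, give budget $v$ to exactly $N$ of the noisy entries and budget zero to the rest. For this submatrix,
$$\tau_j=(N-m)v,\qquad\gamma=\frac m{N-m},\qquad\kappa\le\frac{\Delta^2}{(N-m)v}.$$
Apply Theorem 2 with $\delta/n$ in place of $\delta$, and take a union bound over $m<n$. Deleting columns cannot increase $\sigma_m$. ∎

*Corollary 3.* An $n\times d$ matrix with $d\le n$ and independent mean-zero entries bounded by $\Delta$ has norm at most $C\Delta\sqrt n$, except with probability $2e^{-n}$ [27, Theorem 4.4.5]. Applying this to $\tilde A-A$ gives
$$A^\top A+D\preceq2\tilde A^\top\tilde A+Cn\Delta^2I .$$
Corollary 2 gives $v(\sqrt N-\sqrt d)^2I\preceq4\tilde A^\top\tilde A$. Substitute this, and use $v(\sqrt N-\sqrt d)^2\le n\Delta^2$. ∎

*Corollary 4.* In column $j$, give budget $\nu u^2b_j^2$ to exactly $N$ of the stated entries and budget zero to the rest. Then
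$$\tau_j=(N-d)\nu u^2b_j^2,\qquad\gamma=\frac d{N-d},\qquad\kappa\le\frac4{\nu(N-d)},$$
and Theorem 2 gives the claim. ∎
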